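# Asymptotic Behavior of HKM Paths for Monotone Semidefinite Linear Complementarity Problems: Sharp Criteria for Analyticity and a Nonconvergent Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integral curves of the dual HKM direction field are called off-central paths. We study them for monotone, strictly feasible semidefinite linear complementarity problems with a strictly complementary solution. Sim and Zhao proved that a path $(X(\mu),Y(\mu))$ is analytic in $\sqrt\mu$ at $\mu=0$ exactly when $Y_{12}(\mu)/\mu$ is, where $Y_{12}$ is an off-diagonal block of $Y$. We replace their condition by a condition of finite order, and we find the best possible order in terms of the ratio $\kappa$ of the extreme eigenvalues of $XY$.

If the solution set is a Cartesian product, as it is for every semidefinite program, the bound $Y_{12}(\mu)=O(\mu)$ alone is equivalent to analyticity in $\sqrt\mu$. For general problems this holds when $\kappa<7+4\sqrt3$, and the constant cannot be increased. In both situations the analytic paths fill a submanifold of explicit codimension. Finally, we give a strictly complementary semidefinite program of order six with off-central paths that do not converge, and whose $\kappa$ is arbitrarily close to one.

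## 1 Introduction.

Proofs of fast local convergence for interior point methods often rest on the smoothness, at the solution set, of the curves that the iterates follow. For a semidefinite program (SDP) with a strictly complementary solution, the central path is analytic at $\mu=0$ [5]. Under the same assumption, weighted paths of AHO type [11] and of Cholesky type [2] are analytic in $\mu$, and those associated with $X^{1/2}YX^{1/2}$ are analytic in $\sqrt\mu$ [9]. Without strict complementarity, weighted AHO paths become analytic after a substitution $\mu\mapsto\mu^N$ [10]. All of these paths are defined by algebraic equations.

Sim and Zhao [15] proposed to study instead the integral curves of the search directions. They did so for the monotone semidefinite linear complementarity problem (SDLCP), and showed by an example that for the dual HKM direction these off-central paths need not be analytic in $\sqrt\mu$. The work closest to ours is their second paper [16]. Its main result, Theorem 3.2, says that under strict complementarity a path is analytic in $\sqrt\mu$ at zero if and only if $Y_{12}(\mu)/\mu$ is. Sim later treated analyticity in $\mu$ [12] and the NT direction [13], and applied the paths to superlinear convergence [14].

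The criterion of [16] still requires one to know that a block of the path is analytic. We show that much less is needed. Let $\kappa$ be the ratio of the extreme eigenvalues of $X(\mu)Y(\mu)$. It is constant along a path, and equals one only on the central path. Under the assumptions of [16] we prove the following.

1. Every path satisfies $Y_{12}(\mu)=o(\sqrt\mu)$ (Theorem 3.1).

2. A noncentral path is analytic in $t=\sqrt\mu$ if and only if $Y_{12}(t^2)$ is a polynomial up to an error $o(t^{1+\rho})$. The exponent $\rho=\rho(\kappa)$ is explicit and cannot be lowered (Theorems 3.2 and 4.1).

3. If the solution set is a Cartesian product, then a noncentral path is either analytic in $\sqrt\mu$, or satisfies $\|Y_{12}(\mu)\|\ge c\mu^{\kappa/(\kappa+1)}$ for some $c>0$ and all small $\mu$. In particular, $Y_{12}(\mu)=O(\mu)$ implies analyticity. For general problems the last implication holds if $\kappa<7+4\sqrt3$, and can fail for every $\kappa>7+4\sqrt3$.

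4. An off-central path need not converge, even for an SDP and with $\kappa$ arbitrarily close to one (Theorem 4.2).

These results bear on three questions raised in Section 5 of [16]. The first is how to tell whether the paths of a problem are all analytic, all nonanalytic, or mixed. Theorem 3.4 decides this by the dimension of one linear space. The second is how to distinguish the two kinds of paths. Theorem 3.2 gives a sharp asymptotic test, though not an algebraic one. The third is whether the first derivative with respect to $\sqrt\mu$ stays bounded when the solution is not unique. By Theorem 4.2, it need not.

Section 2 recalls the scaling used in [11, 16] and puts the scaled ODEs in a convenient form. Section 3 contains the analyticity criteria, Section 4 the examples, and Section 5 some concluding remarks.

### 1.1 Notation.

We write $S^n$ for the real symmetric matrices of order $n$, $\tilde n=n(n+1)/2$, and $\mathcal P$ for the set of pairs of positive definite matrices in $S^n$. For $p=(X,Y)\in\mathcal P$, let
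$$\kappa(p)=\lambda_{\max}(XY)/\lambda_{\min}(XY).$$
We use $U\bullet V=\mathrm{Tr}(U^TV)$, the associated norm $\|\cdot\|$, and $\mathrm{sym}(U)=(U+U^T)/2$. A subspace of pairs $(U,V)$ is *monotone* if $U\bullet V\ge0$ on it.

A function of $t>0$ is *analytic at zero* if it agrees with a convergent power series for small $t$. Analyticity of a path in $\sqrt\mu$ or in $\mu$ always refers to $\mu=0$. In estimates, $c$ and $C$ are positive constants that may depend on the path.

## 2 Scaled ODEs for Off-Central Path.

Let $A,B:S^n\to\Re^{\tilde n}$ be linear. The SDLCP is
$$XY=0,\qquad A(X)+B(Y)=q,\qquad X,Y\succeq0. \tag{1}$$
Let $\mathcal M=\{(U,V):A(U)+B(V)=0\}$, and let $\mathcal F$ be the set of pairs in $\mathcal P$ that satisfy the linear equation in (1). The following assumptions are those of [16]. Both are in force unless we say otherwise.

**Assumption 2.1** *$\mathcal M$ is monotone, $\dim\mathcal M=\tilde n$, and $\mathcal F\ne\emptyset$.*

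**Assumption 2.2** *Problem (1) has a solution $p^*=(X^*,Y^*)$ with $X^*+Y^*\succ0$.*

**Definition 2.1** *The off-central path through $(X^0,Y^0)\in\mathcal F$, for the dual HKM direction, is the solution of*
$$X'+\mathrm{sym}(XY'Y^{-1})=X/\mu,\qquad (X',Y')\in\mathcal M, \tag{2}$$
*with $(X(1),Y(1))=(X^0,Y^0)$.*

System (2) is invariant under $\mu\mapsto c\mu$, so we do not normalize $X^0\bullet Y^0$. Exchanging $X$ and $Y$ gives the corresponding statements for the HKM direction.

**Theorem 2.1** ([15]; see also [16, Section 2]) *Under Assumption 2.1, the off-central path exists, is unique and analytic, and stays in $\mathcal F$, for all $\mu\in(0,\infty)$. The smallest and largest eigenvalues of $X(\mu)Y(\mu)/\mu$ are constant.*

Thus each path has a well-defined ratio $\kappa$. The central path $XY=\mu I$, which exists by [7], is the case $\kappa=1$.

After an orthogonal change of basis, $X^*=\mathrm{diag}(X^*_{11},0)$ and $Y^*=\mathrm{diag}(0,Y^*_{22})$, where $X^*_{11}\succ0$ has order $m$ and $Y^*_{22}\succ0$ has order $n-m$. All matrices are partitioned accordingly. Split a pair $u=(U,V)$ as $u^{(0)}+u^{(1)}+u^{(2)}$, where $u^{(0)}$ retains $U_{11}$ and $V_{22}$, $u^{(1)}$ retains the off-diagonal blocks, and $u^{(2)}$ retains $U_{22}$ and $V_{11}$. Put
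$$R_tu=u^{(0)}+tu^{(1)}+t^2u^{(2)}=(D_tUD_t,\ \bar D_tV\bar D_t),$$
where $D_t=\mathrm{diag}(I,tI)$ and $\bar D_t=\mathrm{diag}(tI,I)$. The *scaled path* and its distinguished block are
$$p(t)=(\tilde X(t),\tilde Y(t))=R_t^{-1}(X(t^2),Y(t^2)),\qquad Z(t)=\tilde Y_{12}(t)=Y_{12}(t^2)/t.$$

The next two lemmas are essentially contained in [11, 16]. We prove them in the form that we need.

**Lemma 2.1** *We have $\kappa(p(t))=\kappa$. For $0<t\le1$ and starting points in a compact subset of $\mathcal F$, the pairs $p(t)$ lie in a compact subset of $\mathcal P$.*

*Proof.* Fix $(X^1,Y^1)\in\mathcal F$. Monotonicity gives
$$X\bullet Y^1+X^1\bullet Y\le X\bullet Y+X^1\bullet Y^1,\qquad X\bullet Y^*+X^*\bullet Y\le X\bullet Y.$$
Since $X\bullet Y\le n\lambda_{\max}(X^0Y^0)\mu$, the diagonal blocks of $\tilde X$ and $\tilde Y$ are uniformly bounded. Hence so are these positive definite matrices. The product $\tilde X\tilde Y$ is similar to $XY/\mu$. Theorem 2.1 therefore gives the first claim, and also a uniform positive lower bound on the eigenvalues of $\tilde X$ and $\tilde Y$. **QED**

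Since $p$ is bounded, a path is analytic in $\sqrt\mu$ if and only if $p$ is analytic at zero.

We say that (1) is of **product type** if its solution set is the Cartesian product of a set of matrices $X$ and a set of matrices $Y$. This covers every SDP and every SDLCP with a unique solution. Define
$$\mathcal N_j=\{u^{(j)}:u\in\mathcal M,\ u^{(i)}=0\text{ for }i>j\},\qquad \mathcal M_0=\mathcal N_0\oplus\mathcal N_1\oplus\mathcal N_2 .$$

**Lemma 2.2** *There are surjective linear maps $T_t:S^n\times S^n\to\Re^{\tilde n}$, polynomial in $t\in\Re$, with $\ker T_t=R_t^{-1}\mathcal M$ for $t\neq0$ and $\ker T_0=\mathcal M_0$. All these kernels are monotone. Moreover, $\dim\mathcal N_1=m(n-m)$, and every $(U,V)\in\mathcal M_0$ satisfies*
$$U_{11}\bullet V_{11}+U_{22}\bullet V_{22}=0,\qquad U_{12}\bullet V_{12}\ge0. \tag{3}$$
*For a problem of product type, there are subspaces $\mathcal L_1\subseteq S^m$ and $\mathcal L_2\subseteq S^{n-m}$ such that $V_{ii}\in\mathcal L_i$ and $U_{ii}\perp\mathcal L_i$ for all $(U,V)\in\mathcal M_0$ and $i=1,2$.*

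*Proof.* By Gaussian elimination, arrange the equations defining $\mathcal M$ in groups $j=0,1,2$, so that those in group $j$ do not involve $u^{(i)}$ for $i<j$ and have linearly independent $u^{(j)}$-parts. Compose with $R_t$ and divide group $j$ by $t^j$. This defines $T_t$. The map $T_0$ is surjective, and back substitution shows that its kernel is $\mathcal M_0$.

The map $R_t$ multiplies $U\bullet V$ by $t^2$. So $\ker T_t$ is monotone for $t\ne0$, and by continuity for $t=0$. Applying this to $u^{(0)}\pm u^{(2)}$ and to $u^{(1)}$ gives (3). It follows that
$$\dim\mathcal N_0+\dim\mathcal N_2\le\tilde n-m(n-m),\qquad \dim\mathcal N_1\le m(n-m).$$
The second bound holds because $\mathcal N_1$ contains no nonzero pair with $U=-V$. The dimensions add up to $\tilde n$, so both bounds are equalities. In particular, $\mathcal N_2$ is the annihilator of $\mathcal N_0$ for the first pairing in (3).

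By monotonicity, every solution satisfies $X\bullet Y^*=X^*\bullet Y=0$. Hence the solution set has affine hull $p^*+\mathcal N_0$. For a problem of product type, $\mathcal N_0$ is therefore given by separate conditions $U_{11}\in\mathcal U$ and $V_{22}\in\mathcal V$. Take $\mathcal L_1=\mathcal U^\perp$ and $\mathcal L_2=\mathcal V$. **QED**

From now on a dot denotes $t\,d/dt$, that is, differentiation in $s=\log t$. For $H\in\Re^{m\times(n-m)}$ put
$$\Omega(H)=\begin{pmatrix}0&H\\-H^T&0\end{pmatrix},\qquad E=\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$
Note that $\Omega(Z)=E\tilde Y-\tilde YE$.

**Proposition 2.1** *The scaled paths are the solutions in $\mathcal P$ of*
$$\dot{\tilde X}+\mathrm{sym}\big(\tilde X(\dot{\tilde Y}-\Omega(Z))\tilde Y^{-1}\big)=0,\qquad T_t(p-p^*)=0. \tag{4}$$
*They satisfy*
$$\dot p=F(t,p)=\Phi(p)Z+tG(t,p), \tag{5}$$
*where $\Phi$ and $G$ are analytic for $t\in\Re$ and $p\in\mathcal P$. For $p=(X,Y)$, the pair $\Phi(p)H$ is the unique $(U,V)\in\mathcal M_0$ with*
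$$U+\mathrm{sym}\big(X(V-\Omega(H))Y^{-1}\big)=0. \tag{6}$$
*Every solution of (5) keeps $T_t(p-p^*)$ constant, and $F(-t,R_{-1}p)=R_{-1}F(t,p)$.*

*Proof.* Substitute the scaling in (2), use $D_t\bar D_t=tI$, and cancel the outer factors $D_t$. The result is
$$\dot{\tilde X}+\mathrm{sym}\big(\tilde X(\dot{\tilde Y}+E\tilde Y+\tilde YE)\tilde Y^{-1}\big)=2\,\mathrm{sym}(\tilde XE),$$
which is the first equation in (4). The second expresses feasibility, since $R_tp^*=p^*$. Its derivative is $T_t\dot p=-tT_t'(p-p^*)$.

We thus have a square linear system for $\dot p$. A pair $(U,V)$ in its kernel satisfies
$$0\le U\bullet V=-\mathrm{Tr}(V\tilde XV\tilde Y^{-1}),$$
so it is zero. Solving the system gives (5), and $T_t(p-p^*)$ is conserved by construction.

Finally, $R_{-1}$ conjugates both matrices by $\mathrm{diag}(I,-I)$, which preserves the first equation in (4). The map $T_{-t}R_{-1}$ differs from $T_t$ only in the signs of some rows. This gives the symmetry. **QED**

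By Theorem 2.1, a solution of (4) in $\mathcal P$ defined for small $t>0$ extends to a whole scaled path.

## 3 Sharp Criteria for Asymptotic Analyticity.

Proposition 3.2 of [16] shows that $Z(t)\to0$ if the scaled path converges. We first remove that hypothesis, which can fail by Theorem 4.2. The monotone quantity in the proof is modeled on the one used for double bracket flows [1].

**Theorem 3.1** *Every off-central path satisfies $\int_0^1\|Z(t)\|^2\,dt/t<\infty$ and $Z(t)\to0$ as $t\to0$. In particular, $Y_{12}(\mu)=o(\sqrt\mu)$.*

*Proof.* We omit the tildes in this proof. Write $\Omega=\Omega(Z)$ and $\Gamma=\frac12(\dot Y-\Omega)Y^{-1}$. By (4),
$$\dot X=-X\Gamma-\Gamma^TX,\qquad \dot Y=\Gamma Y+Y\Gamma^T,\qquad \Gamma Y=Y\Gamma^T-\Omega. \tag{7}$$
Hence
$$\dot X\bullet\dot Y=-4\,\mathrm{Tr}(X\Gamma Y\Gamma^T)+2\,\mathrm{Tr}(X\Gamma\Omega).$$
Let $f=\mathrm{Tr}(EYX)$. The derivative of $YX$ is $\Gamma YX-YX\Gamma$, so
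$$\begin{aligned}\dot f&=\mathrm{Tr}(XE\Gamma Y)-\mathrm{Tr}(X\Gamma EY)\\&=\mathrm{Tr}(X\Gamma YE)-\mathrm{Tr}(XE\Omega)-\mathrm{Tr}(X\Gamma EY)\\&=-\mathrm{Tr}(X\Gamma\Omega)-X_{12}\bullet Z.\end{aligned}$$
Combining the two formulas,
$$\dot f=-2\,\mathrm{Tr}(X\Gamma Y\Gamma^T)-\tfrac12\dot X\bullet\dot Y-X_{12}\bullet Z. \tag{8}$$

By Lemma 2.1 and (5), $p$ and $\dot p$ are bounded. By (4), $T_0(p-p^*)$ and $T_0\dot p$ are $O(t)$, so $p-p^*$ and $\dot p$ lie within $O(t)$ of $\mathcal M_0$. Then (3) gives $X_{12}\bullet Z\ge-Ct$ and $\dot X\bullet\dot Y\ge-Ct$. Also,
$$\mathrm{Tr}(X\Gamma Y\Gamma^T)\ge c\|\dot Y-\Omega\|^2\ge 2c\|Z\|^2,$$
because $\dot Y$ is symmetric and $\Omega$ is skew-symmetric. Thus $\dot f\le-4c\|Z\|^2+O(t)$. As $f$ is bounded, the integral is finite. The function $Z$ is Lipschitz and square integrable in $s\in(-\infty,0]$, so it tends to zero. **QED**

Every $p\in\mathcal P$ with $Y_{12}=0$ is a zero of $F(0,\cdot)$. At such a point define
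$$\Lambda(p)H=V_{12},\qquad\text{where }(U,V)=\Phi(p)H.$$
Write $p=(w,Z)$, with $w$ collecting all entries other than those of $Z$. Then
$$M(p):=\partial_pF(0,p)=\begin{pmatrix}0&*\\0&\Lambda(p)\end{pmatrix}. \tag{9}$$
The main step is to bound $\Lambda$. Put $\theta(\kappa)=(\kappa-1)/(\kappa+1)$ and
$$\rho(\kappa)=\begin{cases}\dfrac{\kappa-1}{\kappa+1}&\text{if (1) is of product type, or if }\kappa\le3+2\sqrt2,\\[2ex]\dfrac{\kappa+1}{4\sqrt\kappa}&\text{otherwise.}\end{cases} \tag{10}$$
This function is locally Lipschitz. We have $\rho(\kappa)<1$ exactly when (1) is of product type or $\kappa<7+4\sqrt3$.

**Lemma 3.1** *Let $p=(X,Y)\in\mathcal P$ with $Y_{12}=0$, and let $\kappa=\kappa(p)$.*

*(a) There is an inner product, depending analytically on $p$, in which $\langle H,\Lambda(p)H\rangle_p\le\rho(\kappa)|H|_p^2$ for all $H$.*

*(b) If also $X_{12}=0$, the inequality holds with $\theta(\kappa)$ in place of $\rho(\kappa)$, in a suitable inner product.*

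*Proof.* Let $\theta=\theta(\kappa)$, and let $(U,V)$ solve (6). Put $W=Y^{1/2}XY^{1/2}$, and replace $U$, $V$, $H$ by
$$Y^{1/2}UY^{1/2},\qquad Y^{-1/2}VY^{-1/2},\qquad Y_{11}^{-1/2}HY_{22}^{-1/2}.$$
Since $Y$ is block diagonal, this preserves (3). It also preserves the last assertion of Lemma 2.2, with transformed subspaces $\mathcal L_i$. Equation (6) becomes $U=-\mathrm{sym}(W(V-\Omega(H)))$.

Let $K=V_{12}$. Denote the block columns of $V-\Omega(H)$ and their images under $W$ by
$$v_1=\begin{pmatrix}V_{11}\\(K+H)^T\end{pmatrix},\quad v_2=\begin{pmatrix}K-H\\V_{22}\end{pmatrix},\quad Wv_1=\begin{pmatrix}a_1\\b_1^T\end{pmatrix},\quad Wv_2=\begin{pmatrix}b_2\\a_2\end{pmatrix}.$$
Then $U_{ii}=-\mathrm{sym}(a_i)$ and $U_{12}=-(b_1+b_2)/2$. So (3) reads
$$a_1\bullet V_{11}+a_2\bullet V_{22}=0,\qquad (b_1+b_2)\bullet K\le0. \tag{11}$$

*Product type.* Define quadratic forms on $\Re^{m\times(n-m)}$ by
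$$\phi_1(N)=\min_{D\in\mathcal L_1}\begin{pmatrix}D\\N^T\end{pmatrix}\bullet W\begin{pmatrix}D\\N^T\end{pmatrix},\qquad \phi_2(N)=\min_{D\in\mathcal L_2}\begin{pmatrix}N\\D\end{pmatrix}\bullet W\begin{pmatrix}N\\D\end{pmatrix}.$$
They depend analytically on $p$. Both lie between $\lambda_{\min}(W)\|N\|^2$ and $\lambda_{\max}(W)\|N\|^2$, so
$$|\phi_2-\phi_1|\le\theta(\phi_1+\phi_2).$$
Since $V_{ii}\in\mathcal L_i$ and $a_i\perp\mathcal L_i$, the columns $v_1$ and $v_2$ are the minimizers for $N=K+H$ and $N=K-H$. The associated bilinear forms therefore satisfy
$$\phi_1(K+H,N)=b_1\bullet N,\qquad \phi_2(K-H,N)=b_2\bullet N.$$
With $|\cdot|_p^2=\phi_1+\phi_2$, the inequality in (11) gives
$$|K|_p^2\le(\phi_2-\phi_1)(H,K)\le\theta|H|_p|K|_p .$$
This proves (a) for problems of product type.

If $X_{12}=0$, then $b_1=(K+H)W_{22}$ and $b_2=W_{11}(K-H)$ for any problem. The same computation, with the forms defined by $D=0$, proves (b).

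*General case.* Conditions (11) are unchanged when $W$ is multiplied by a positive number. So we may assume that $W-I$ has spectral norm $\theta$. Put
$$g_i=a_i-V_{ii},\qquad h_1=b_1-(K+H),\qquad h_2=b_2-(K-H).$$
These are the blocks of $(W-I)v_i$. Hence
$$\|g_i\|^2+\|h_i\|^2\le\theta^2\big(\|V_{ii}\|^2+\|K\pm H\|^2\big), \tag{12}$$
with the plus sign for $i=1$. By (11), we also have $2\|K\|\le\|h_1+h_2\|$.

Let $\sigma=\sqrt{1-\theta^2}$, $\tau=\min(\theta,\sigma)$, $\omega_1=1-\tau$ and $\omega_2=1+\tau$. Since $\omega_i(2-\omega_i)=1-\tau^2\ge\theta^2$,
$$\omega_i\|g_i\|^2+2\theta^2g_i\bullet V_{ii}+\theta^2(2-\omega_i)\|V_{ii}\|^2\ge0.$$
Equivalently,
$$\omega_i\big(\theta^2\|V_{ii}\|^2-\|g_i\|^2\big)\le2\theta^2a_i\bullet V_{ii}.$$
The right-hand sides add up to zero by (11). Adding the inequalities (12) with weights $\omega_i$ therefore gives
$$\omega_1\|h_1\|^2+\omega_2\|h_2\|^2\le2\theta^2\big(\|K\|^2+\|H\|^2-2\tau K\bullet H\big).$$
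By the Cauchy–Schwarz inequality, the left-hand side is at least $\frac12(1-\tau^2)\|h_1+h_2\|^2\ge2(1-\tau^2)\|K\|^2$. Thus
$$(\sigma^2-\tau^2)\|K\|^2+2\theta^2\tau\,K\bullet H\le\theta^2\|H\|^2. \tag{13}$$

Take $\|H\|=1$ and let $x=K\bullet H$. If $\kappa\ge3+2\sqrt2$, then $\tau=\sigma$, and (13) gives
$$x\le\frac1{2\sigma}=\frac{\kappa+1}{4\sqrt\kappa}.$$
Otherwise $\tau=\theta<\sigma$, and (13) gives $(1-2\theta^2)x^2+2\theta^3x\le\theta^2$. The left-hand side is strictly increasing for $x\ge0$ and equals $\theta^2$ at $x=\theta$. So $x\le\theta$. This proves (a), with the Frobenius inner product of the transformed matrices. **QED**

We also need the classical theorem of Briot and Bouquet (see [6, Chapter 4]). We include a proof that covers parameters.

**Lemma 3.2** *Let $g(t,v,a)$ be analytic near $(0,0,a_0)$, with $g(0,0,a)=0$ for all $a$. Suppose that no positive integer is an eigenvalue of $J=\partial_vg(0,0,a_0)$. Then $\dot v=g(t,v,a)$ has a solution $v(t,a)$ that is analytic near $(0,a_0)$ and satisfies $v(0,a)=0$. For each $a$ near $a_0$, no other solution is analytic and zero at $t=0$.*

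*Proof.* Consider the Banach space of series $u(\tau)=\sum_{k\ge1}u_k\tau^k$ with norm $\sum_k\|u_k\|$. The operator $\mathcal R$ that replaces each $u_k$ by $(kI-J)^{-1}u_k$ is bounded. The function $v(t)=u(t/\epsilon)$ is a solution if
$$u=\mathcal R\,[g(\epsilon\tau,u,a)-Ju].$$
Absolutely convergent series form a Banach algebra, so the right-hand side is analytic in $(\epsilon,u,a)$ near $(0,0,a_0)$. It vanishes at that point, and so does its derivative in $u$. Apply the analytic implicit function theorem and fix a small $\epsilon>0$. Uniqueness holds because the equation determines the Taylor coefficients recursively. **QED**

**Proposition 3.1** *Let $\gamma>0$, and suppose that a scaled path satisfies $Z(t)=\pi(t)+o(t^\gamma)$ for a matrix polynomial $\pi$. Then $p(t)$ has a limit $p_0\in\mathcal P$. If moreover $\|e^{s\Lambda(p_0)}\|=O(e^{\gamma s})$ as $s\to+\infty$, then $p$ is analytic at zero.*

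*Proof.* By Theorem 3.1, $\pi(0)=0$. Let $\alpha=\min(1,\gamma)$. Then (5) gives $\dot p=O(t^\alpha)$, so $p(t)=p_0+O(t^\alpha)$ for some $p_0=(w_0,0)\in\mathcal P$. Assume now the bound on $\Lambda(p_0)$. By (9) and $\gamma>0$, the matrix $M=M(p_0)$ satisfies $\|e^{sM}\|\le Ce^{\gamma s}$ for $s\ge0$.

We first expand the whole of $p$. Let $F_w$ be the $w$-component of $F$. By (5), $F_w(t,w,\pi(t))/t$ is analytic near $(0,w_0)$. So the problem
$$\hat w'=F_w(t,\hat w,\pi(t))/t,\qquad \hat w(0)=w_0,$$
has an analytic solution. We have $\|(w-\hat w)'\|\le C\|w-\hat w\|+o(t^{\gamma-1})$, and Gronwall's inequality gives $w-\hat w=o(t^\gamma)$. Hence $p=P+o(t^\gamma)$, where $P$ is a polynomial of degree at most $\ell=\lfloor\gamma\rfloor$.

Next we construct an analytic solution with the same expansion. The residual $r(t)=F(t,P(t))-\dot P(t)$ is analytic, vanishes at zero, and satisfies
$$\int_0^t r(\tau)\frac{d\tau}\tau=p(t)-P(t)+\int_0^t\big[F(\tau,P)-F(\tau,p)\big]\frac{d\tau}\tau=o(t^\gamma).$$
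Therefore $r(t)=O(t^{\ell+1})$. The function $P+t^\ell v$ solves (5) if
$$\dot v=t^{-\ell}\big[F(t,P+t^\ell v)-F(t,P)+r(t)\big]-\ell v.$$
The right-hand side is analytic and vanishes at $(t,v)=(0,0)$. Its derivative in $v$ there is $M-\ell I$, whose eigenvalues have real part at most $\gamma-\ell<1$. Lemma 3.2 gives an analytic solution $\hat p=P+O(t^{\ell+1})$ of (5).

Finally, $\delta=p-\hat p$ is $o(t^\gamma)$ and satisfies $\dot\delta=(M+O(t^\alpha))\delta$. Put $\psi(t)=t^{-\gamma}\|\delta(t)\|$. For small $t_1$ and $0<t<t_1$, variation of constants gives
$$\psi(t_1)\le C\psi(t)+C\int_t^{t_1}\tau^{\alpha-1}\psi(\tau)\,d\tau.$$
By Gronwall's inequality, $\psi(t_1)\le C'\psi(t)$ with $C'$ independent of $t$. Letting $t\to0$, we obtain $\delta(t_1)=0$. **QED**

We can now prove our main result.

**Theorem 3.2** *Under Assumptions 2.1 and 2.2, let $(X(\mu),Y(\mu))$ be an off-central path with $\kappa>1$, and let $\rho=\rho(\kappa)$ be given by (10).*

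*(a) The path is analytic in $t=\sqrt\mu$ if and only if $Y_{12}(t^2)$ differs from some matrix polynomial in $t$ by $o(t^{1+\rho})$.*

*(b) Suppose that (1) is of product type, or that $\kappa<7+4\sqrt3$. Then the following are equivalent:*

- *(i) the path is analytic in $\sqrt\mu$;*
- *(ii) $Y_{12}(\mu)=O(\mu)$;*
- *(iii) $\liminf_{\mu\to0}\|Y_{12}(\mu)\|/\mu^{(1+\rho)/2}=0$.*

*For problems of product type, the exponent in (iii) is $\kappa/(\kappa+1)$.*

*Proof.* (a) Necessity is Taylor's theorem. Conversely, the polynomial vanishes at zero because $Y_{12}(t^2)=O(t)$. So $Z$ is a polynomial up to $o(t^\rho)$. The limit $p_0$ given by Proposition 3.1 has $\kappa(p_0)=\kappa$, and Lemma 3.1(a) gives $\|e^{s\Lambda(p_0)}\|=O(e^{\rho s})$. Proposition 3.1 with $\gamma=\rho$ yields analyticity.

(b) Here $0<\rho<1$. Theorem 3.1 shows that (i) implies (ii). Part (a) shows that (ii) implies (i), and clearly (ii) implies (iii). It remains to deduce (ii) from (iii), which says that $\liminf_{t\to0}\|Z(t)\|/t^\rho=0$.

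Let $\bar p$ be $p$ with $Z$ replaced by zero. It stays in a compact subset of $\mathcal P$, and
$$\kappa(\bar p)=\kappa+O(\|Z\|),\qquad \dot{\bar p}=O(\|Z\|+t),\qquad \dot Z=\Lambda(\bar p)Z+O(\|Z\|^2+t).$$
Let $\nu=|Z|_{\bar p}$, which is comparable to $\|Z\|$. Wherever $\nu>0$, Lemma 3.1(a) gives
$$\dot\nu\le\rho\nu+C\nu^2+Ct.$$
Put $C_1=2C/(1-\rho)$, $\eta=\nu-C_1t$ and $t_0=\min(1,1/(2C_1^2))$. If $t\le t_0$ and $\eta>0$, then
$$\dot\eta\le\rho\eta+2C\eta^2+2CC_1^2t^2-Ct\le\rho\eta+2C\eta^2.$$
So $t^\rho(1/\eta+2C/\rho)$ is nondecreasing on every subinterval of $(0,t_0]$ where $\eta>0$.

Suppose that $\eta(t_1)>0$ for some $t_1\le t_0$. Then $\eta$ cannot reach zero to the left of $t_1$, and $\eta(t)\ge ct^\rho$ on $(0,t_1]$. This contradicts (iii). Hence $\nu\le C_1t$ on $(0,t_0]$, which is (ii). **QED**

In particular, every path of an SDP that is not analytic in $\sqrt\mu$ satisfies
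$$c\,\mu^{\kappa/(\kappa+1)}\le\|Y_{12}(\mu)\|=o(\sqrt\mu)\qquad(\mu\to0).$$

The same tools apply to analyticity in $\mu$, with no restriction on $\kappa$ or on the solution set. A necessary and sufficient condition for this property was first given in [12], under strict complementarity; we do not attempt a detailed comparison with it. The parity argument below is of the kind used in [11]. For the central path, the link between bounded derivatives and strict complementarity goes back to [3].

**Theorem 3.3** *Under Assumption 2.1 alone, an off-central path is analytic in $\mu$ if and only if $(X'(\mu),Y'(\mu))$ is bounded near zero. If Assumption 2.2 also holds and $\kappa>1$, these properties are equivalent to*
$$X_{12}(\mu)=o(\sqrt\mu)\quad\text{and}\quad Y_{12}(\mu)=o(\mu^{\kappa/(\kappa+1)}). \tag{14}$$

*Proof.* An analytic path has bounded derivative. If the derivative is bounded, the path is within $O(\mu)$ of a solution $(\bar X,\bar Y)$. By Theorem 2.1,
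$$c\mu^n\le\det X\det Y=O\big(\mu^{2n-\mathrm{rank}\bar X-\mathrm{rank}\bar Y}\big).$$
So $(\bar X,\bar Y)$ is strictly complementary, and Assumption 2.2 holds. Also $X_{12}$ and $Y_{12}$ are $O(\mu)$, which gives (14) when $\kappa>1$.

Let $\gamma=\theta(\kappa)$ if $\kappa>1$, and $\gamma=1/2$ if $\kappa=1$. It now suffices to show that $\tilde X_{12}\to0$ and $Z=o(t^\gamma)$ imply analyticity in $\mu$. By Proposition 3.1 and Lemma 3.1(b), $p$ is analytic at zero. Its limit satisfies $R_{-1}p_0=p_0$, and $M(p_0)$ has no positive integer eigenvalue.

By Proposition 2.1, $R_{-1}p(-t)$ is also an analytic solution of (5) with limit $p_0$. It equals $p(t)$ by Lemma 3.2. Thus $R_tp(t)$ is even in $t$, and so is analytic in $\mu=t^2$. **QED**

To describe how many paths are analytic, define
$$d=\dim\{V_{12}:\ A(U)+B(V)=0,\ U_{22}=0,\ V_{11}=0\}.$$
Let $\mathcal O=\mathcal F$ for a problem of product type, and $\mathcal O=\{p\in\mathcal F:\kappa(p)<7+4\sqrt3\}$ otherwise.

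**Theorem 3.4** *Let Assumptions 2.1 and 2.2 hold.*

*(a) The points of $\mathcal O$ whose paths are analytic in $\sqrt\mu$ form a nonempty closed analytic submanifold of $\mathcal O$ of codimension $d$.*

*(b) The points of $\mathcal F$ whose paths are analytic in $\mu$ form a nonempty closed analytic submanifold of $\mathcal F$ of codimension $m(n-m)$.*

*(c) If $d=0$, every path is analytic in $\sqrt\mu$. If $d>0$, some paths are, but the paths through almost all points of $\mathcal O$ are not.*

*Proof.* (a) Let $\mathcal E$ be the set of $p_0\in\mathcal P\cap(p^*+\mathcal M_0)$ with $Y_{12}=0$ and $\rho(\kappa(p_0))<1$. It is open in an affine space of dimension $\tilde n-d$. By Theorem 3.1, it contains the accumulation points of the scaled central path.

Lemmas 3.1 and 3.2 give, for each $p_0\in\mathcal E$, a unique analytic solution $p(t,p_0)$ of (5) with $p(0,p_0)=p_0$. It depends analytically on $p_0$. Since $T_t(p-p^*)$ is constant and vanishes at $t=0$, this solution is a scaled path. Conversely, the limit of an analytic scaled path starting in $\mathcal O$ lies in $\mathcal E$. Thus $\Psi(p_0)=p(1,p_0)$ is an analytic bijection from $\mathcal E$ onto the set in question.

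For small $t$, the derivative of $p(t,p_0)$ in $p_0$ is close to the inclusion map. The flow from time $t$ to time $1$ is a local diffeomorphism. So $\Psi$ is an immersion. By Lemma 2.1, the preimage of a compact subset of $\mathcal O$ is compact. Hence $\Psi:\mathcal E\to\mathcal O$ is a proper injective immersion, that is, a closed embedding.

(b) Repeat the argument for the set of all $p_0\in\mathcal P\cap(p^*+\mathcal M_0)$ with $X_{12}=Y_{12}=0$, using Lemma 3.1(b). By the proof of Theorem 3.3, the resulting paths are exactly those analytic in $\mu$. This set contains the accumulation points of the scaled central path, since $XY=I$ there. By Lemma 2.2, its dimension is $\tilde n-m(n-m)$.

(c) If $d=0$, then $V_{12}=0$ on $\mathcal M_0$. Hence $\Lambda=0$, and $Z=O(t)$ because $p-p^*$ lies within $O(t)$ of $\mathcal M_0$. Apply Proposition 3.1 with $\gamma=1/2$. The case $d>0$ follows from (a). **QED**

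## 4 Sharpness and Nonconvergence of Off-Central Path.

In both examples of this section, the affine space $p^*+\mathcal M$ is invariant under $R_t$. Then $\mathcal M_0=\mathcal M$, and on this affine space (5) is the autonomous system $\dot p=\Phi(p)Z$ in the time $s=\log t$.

We use the standard invariant manifold theorem [4, Section 3.2]. At an equilibrium of a $C^k$ vector field, $2\le k<\infty$, there are locally invariant stable, center and unstable manifolds of class at least $C^{k-1}$. They are tangent to the spectral subspaces for the eigenvalues with negative, zero and positive real part. Solutions on the stable (unstable) manifold approach the equilibrium exponentially in forward (backward) time.

Throughout this section, $\Sigma=\mathrm{diag}(1,-1)$.

**Theorem 4.1** *For each $\kappa>1$, the number $\rho(\kappa)$ in Theorem 3.2 cannot be replaced by a smaller one, either for problems of product type or for general problems. For each $\kappa>7+4\sqrt3$, some problem satisfying Assumptions 2.1 and 2.2 has a path with this $\kappa$ that satisfies $Y_{12}(\mu)=O(\mu)$ and is not analytic in $\sqrt\mu$.*

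*Proof.* Let $\theta=\theta(\kappa)$ and $\sigma=\sqrt{1-\theta^2}$. Fix real numbers $k,u,v$ with $u^2+v^2=\theta^2$. Take $n=4$ and $m=2$, and let $p^*+\mathcal M$ consist of the pairs
$$X=\begin{pmatrix}(1+u)I+ke\Sigma&x\Sigma\\x\Sigma&bI-kg\Sigma\end{pmatrix}+N,\qquad Y=\begin{pmatrix}aI+g\Sigma&zI\\zI&I+e\Sigma\end{pmatrix}.$$
Here $a,b,e,g,x,z$ are arbitrary, and $N$ is any symmetric matrix whose four blocks have zero diagonal. This space has dimension $10=\tilde n$, and $U\bullet V=2keg-2kge=0$ on $\mathcal M$. Setting all variables to zero gives a strictly complementary solution. For $k=0$ the problem is an SDP.

The strictly feasible pair
$$X=\begin{pmatrix}(1+u)I&v\Sigma\\v\Sigma&(1-u)I\end{pmatrix},\qquad Y=I$$
is an equilibrium. The eigenvalues of $XY$ are $1\pm\theta$, so their ratio is $\kappa$. We solve (6) at this point for $H=I$, in the form
$$U=\mathrm{diag}(ke\Sigma,-kg\Sigma),\qquad V=\begin{pmatrix}g\Sigma&\lambda I\\\lambda I&e\Sigma\end{pmatrix}.$$
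The equations are
$$\begin{aligned}(1+u)g+ke+v(\lambda+1)&=0,\\(1-u)e-kg+v(\lambda-1)&=0,\\v(g+e)+2(\lambda-u)&=0.\end{aligned}$$
Eliminating $g$ and $e$ gives
$$\lambda=u+\frac{kv^2}{\sigma^2+k^2}.$$

Suppose that $\lambda>0$. The Jacobian on $p^*+\mathcal M$ then has rank one and eigenvalue $\lambda$. The unstable manifold is a curve parametrized by $z$, on which $\dot z=\lambda z+O(z^2)$. It yields a path with the given $\kappa$ and
$$Y_{12}(t^2)=(c+o(1))\,t^{1+\lambda}I,\qquad c>0.$$
If $\lambda$ is not an integer, this path is not analytic in $t$, although $Y_{12}(t^2)=o(t^{1+\gamma})$ for every $\gamma<\lambda$.

The choice $u=\theta$, $v=0$ gives $\lambda=\theta$ for every $k$. This settles the first line of (10). If $\kappa>3+2\sqrt2$, take $u=\sigma$ and $v^2=\theta^2-\sigma^2>0$. As $k$ increases from $0$ to $\sigma$, the number $\lambda$ increases from $\sigma$ to $1/(2\sigma)=(\kappa+1)/(4\sqrt\kappa)$. So it takes noninteger values arbitrarily close to the second line of (10). If $\kappa>7+4\sqrt3$, some of these values exceed one, which proves the last claim. **QED**

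The second example uses an equilibrium that is approached at the rate $1/s$. The following lemma is a simple case of a method of Kozlov and Furta [8].

**Lemma 4.1** *Let $f$ be an analytic vector field with $f(0)=0$, whose Jacobian at $0$ has rank one and a nonzero eigenvalue. Suppose that $u_1/s+u_2/s^2$ satisfies $du/ds=f(u)$ up to an error $O(|s|^{-3})$. Then there is an exact solution with*
$$u(s)=u_1/s+O(|s|^{-1-\delta})\qquad(s\to-\infty)$$
*for some $\delta\in(0,1)$.*

*Proof.* Let $Q$ be the quadratic part of $f$, projected onto $\ker f'(0)$ along the range of $f'(0)$. The terms of order $s^{-1}$ and $s^{-2}$ give $u_1\in\ker f'(0)$ and $Q(u_1)=-u_1$.

Take a center manifold of class $C^5$. It has the form $u=x+O(\|x\|^2)$ with $x\in\ker f'(0)$, and on it $dx/ds=g(x)=Q(x)+O(\|x\|^3)$. Put $h=1/s$, $x=h\xi$ and $r=\log|s|$. Then
$$\frac{d\xi}{dr}=\xi+h^{-2}g(h\xi),\qquad \frac{dh}{dr}=-h.$$
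This system extends to a $C^3$ system across $h=0$, with an equilibrium at $(u_1,0)$.

The coordinate $h$ is a left eigenvector of the linearization with eigenvalue $-1$. So it does not vanish identically on the stable subspace, and the stable manifold contains an orbit with $h<0$. After a shift of $r$, this orbit satisfies $h=-e^{-r}$ and $\xi=u_1+O(e^{-\delta r})$. It gives the required solution. **QED**

**Theorem 4.2** *Consider the SDP in the variable $X=(x_{ij})\in S^6$:*
$$\begin{aligned}\text{minimize}\quad&x_{33}+x_{44}+x_{66}\\ \text{subject to}\quad&x_{11}+x_{22}=2,\quad x_{55}=1,\quad x_{13}+x_{24}=0,\\&x_{14}-x_{23}+2x_{56}=0,\quad X\succeq0.\end{aligned}$$
*Its optimality conditions satisfy Assumptions 2.1 and 2.2. It has off-central paths, with $\kappa$ arbitrarily close to one, on which*
$$x_{11}(\mu)=1+\eta\cos^2\Big(\tfrac12\log\log\tfrac1{\sqrt\mu}\Big)+o(1)\qquad(\mu\to0)$$
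*for some $\eta>0$. These paths do not converge, and their first derivatives with respect to $\sqrt\mu$ are unbounded.*

*Proof.* Let $j=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The dual slack matrices are
$$Y=\begin{pmatrix}aI&z_1I+z_2j\\z_1I-z_2j&I\end{pmatrix}\oplus\begin{pmatrix}\hat a&2z_2\\2z_2&1\end{pmatrix}.$$
The pair $(I,I)$ is strictly feasible. The matrices $X^*=\mathrm{diag}(1,1,0,0,1,0)$ and $Y^*=I-X^*$ form a strictly complementary solution. We keep this order of coordinates, so that $E=X^*$. The proof has three steps.

*Step 1: an invariant subsystem.* Conjugation by $j\oplus j\oplus I_2$ fixes $E$ and every dual slack matrix, so it preserves (4). The feasible pairs that it fixes therefore form an invariant affine space. Identify $\alpha I+\beta j$ with the complex number $\alpha+i\beta$. These pairs are then
$$\tilde X=\begin{pmatrix}1&iy\\-iy&b\end{pmatrix}\oplus\begin{pmatrix}1&-y\\-y&\hat b\end{pmatrix},\qquad \tilde Y=\begin{pmatrix}a&z_1+iz_2\\z_1-iz_2&1\end{pmatrix}\oplus\begin{pmatrix}\hat a&2z_2\\2z_2&1\end{pmatrix}.$$

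Consider one summand, with $\tilde X=\begin{pmatrix}1&\xi\\\bar\xi&b\end{pmatrix}$ and $\tilde Y=\begin{pmatrix}a&\zeta\\\bar\zeta&1\end{pmatrix}$. Put $\Delta=a-|\zeta|^2$ and $\zeta_\pm=\dot\zeta\pm\zeta$. Multiplying out the first equation in (4) gives
$$\begin{aligned}\dot a&=\mathrm{Re}\big(\bar\zeta\zeta_--\bar\xi\zeta_+\big),\\ \Delta\dot b&=\mathrm{Re}\big(\bar\xi\zeta\dot a+b\bar\zeta\zeta_+-a\bar\xi\zeta_-\big),\\ -2\Delta\dot\xi&=(a+b)\dot\zeta+(b-a)\zeta+(\xi-\zeta)\dot a-2\xi\zeta\dot{\bar\zeta}.\end{aligned} \tag{15}$$
For the first summand, $(\xi,\zeta)=(iy,z_1+iz_2)$. For the second, $(\xi,\zeta)=(-y,2z_2)$, with $\hat a,\hat b$ in place of $a,b$. We obtain seven real linear equations for the seven derivatives. They are nonsingular by the proof of Proposition 2.1.

*Step 2: a slowly convergent solution.* For $0<\epsilon<1$, consider the equilibrium $p_0\in\mathcal P$ given by
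$$z_1=z_2=0,\qquad y=\epsilon,\qquad a=b=\hat a=1,\qquad \hat b=1+\tfrac54\epsilon^2.$$
The linearization of (15) at $p_0$ is
$$\begin{aligned}&\dot z_1=0,\qquad \dot a=-\epsilon(\dot z_2+z_2),\qquad \dot b=-\epsilon(\dot z_2-z_2),\qquad \dot{\hat a}=-2\dot a,\qquad \dot{\hat b}=-2\dot b,\\ &-2\dot y=2\dot z_2+\epsilon\dot a,\qquad 2\dot y=(4+\tfrac52\epsilon^2)\dot z_2+\tfrac52\epsilon^2z_2-\epsilon\dot{\hat a}.\end{aligned}$$
Adding the last two equations gives $\dot z_2=\epsilon^2z_2/(12-\epsilon^2)$. All the other derivatives are then multiples of $z_2$. So the Jacobian has rank one and a nonzero eigenvalue.

Now substitute in (15) the curve
$$\begin{aligned}&z_1=\frac1s,\qquad z_2=-\frac2{\epsilon s^2},\qquad y=\epsilon+\frac\epsilon{2s},\\ &a=1-\frac1s,\qquad b=1+\frac1s,\qquad \hat a=1+\frac4s,\qquad \hat b=1+\frac54\epsilon^2-\frac4s.\end{aligned}$$
Neither side has terms of order $1$ or $s^{-1}$. The coefficients of $s^{-2}$ on the two sides agree:

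| Equation in (15) | First summand | Second summand |
|---|---|---|
| first | $1=-1+2$ | $-4=-4$ |
| second | $-1=1-2$ | $4=4$ |
| third | $i\epsilon=-2+2+i\epsilon$ | $-\epsilon=-5\epsilon+4\epsilon$ |

So the curve solves the system up to $O(|s|^{-3})$. Lemma 4.1 gives an exact solution $p=(\tilde X,\tilde Y)=p_0+O(1/|s|)$ with
$$z_1=1/s+O(|s|^{-1-\delta}),\qquad z_2=O(|s|^{-1-\delta}).$$
The linear part of the vector field depends only on $z_2$, so also $\dot p=O(|s|^{-1-\delta})$.

*Step 3: a rotating perturbation.* We return to real matrices. Let $\Gamma$ be the leading block of order four of the matrix $\frac12(\dot{\tilde Y}-\Omega(Z))\tilde Y^{-1}$ used in (7). By Step 2,
$$\Gamma=-\frac1{2s}\Omega_1+O(|s|^{-1-\delta}),\qquad \Omega_1=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$
Let $\mathcal K$ be the space of matrices in $S^4$ that anticommute with $j\oplus j$. Since $\Gamma$ commutes with $j\oplus j$, the linear equation
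$$\dot N=-N\Gamma-\Gamma^TN \tag{16}$$
preserves $\mathcal K$.

For $N\in\mathcal K$, the matrix $N\oplus0$ is orthogonal to all four constraint matrices, because their leading blocks commute with $j\oplus j$. For a given curve $\tilde Y$, the first equation in (4) is linear in $\tilde X$. Hence $(\tilde X+(N\oplus0),\tilde Y)$ solves (4) for every solution $N$ of (16) in $\mathcal K$.

Put $\varphi=\frac12\log|s|$ and $N=e^{-\varphi\Omega_1}\hat Ne^{\varphi\Omega_1}$. This orthogonal change of variables preserves $\mathcal K$ and removes the term of order $1/s$ from (16). So $\hat N$ satisfies a linear equation on $\mathcal K$ with coefficients $O(|s|^{-1-\delta})$. These are integrable at $-\infty$, so the limit of $\hat N$ there can be prescribed arbitrarily.

Choose the limit $\eta\,\mathrm{diag}(\Sigma,0)\in\mathcal K$, with $0<\eta<1-\epsilon$. Then
$$N=\eta\begin{pmatrix}\cos^2\varphi\;\Sigma&\cos\varphi\sin\varphi\;\Sigma\\\cos\varphi\sin\varphi\;\Sigma&\sin^2\varphi\;\Sigma\end{pmatrix}+o(1).$$
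The eigenvalues of the leading block of $\tilde X$ tend to $1\pm\epsilon$. So the perturbed pair lies in $\mathcal P$ for small $t$, and extends to a scaled path. Its $\kappa$ tends to one as $\epsilon,\eta\to0$.

The scaling does not affect $x_{11}$, so $x_{11}=1+\eta\cos^2\varphi+o(1)$, with $|s|=\log(1/\sqrt\mu)$. This has no limit. A bounded derivative with respect to $\sqrt\mu$ would force one. **QED**

**Remark 4.1** Theorem 4.2 shows that the uniqueness assumption in Theorem 4.1 of [16] cannot be dropped. Also, Corollary 3.1 of [16] gives convergence when $Y_{12}(\mu)=O(\mu^{1/2+\alpha})$ for some $\alpha>0$. On the paths above, $\|Y_{12}(\mu)\|$ has order $\sqrt\mu/\log(1/\mu)$. So the factor $\mu^\alpha$ in that corollary cannot be weakened to $1/\log(1/\mu)$.

## 5 Conclusion and Future Directions.

Under strict complementarity, analyticity of a dual HKM path in $\sqrt\mu$ is decided by an expansion of $Y_{12}$ to a finite order, and (10) gives the best such order. For problems of product type, and for all problems when $\kappa<7+4\sqrt3$, the bound $Y_{12}(\mu)=O(\mu)$ is enough. At the other extreme, a path may have no limit even though its $\kappa$ is arbitrarily close to one.

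We leave three questions open.

1. Is the set of starting points of nonconvergent paths always of measure zero?
2. Does $Y_{12}(\mu)=O(\mu)$ imply analyticity in $\sqrt\mu$ at the borderline value $\kappa=7+4\sqrt3$?
3. Is there an analogue of Theorem 3.2 for the NT direction, or without strict complementarity?
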